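# Exact minimax risks in classification with reject option

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider binary classification in which an error costs 1 and a refusal to decide costs $d$. Herbei and Wegkamp (2006) bounded the regret of plug-in rules and of empirical risk minimizers under a margin condition of exponent $\alpha$ at the levels $d$ and $1-d$. Later work, without the reject option, found the optimal order of such bounds. Here we find their exact asymptotic value.

For $M$ classifiers and $n$ observations, we determine the minimax remainder in the oracle inequality with leading constant one, up to a factor $1+o(1)$, when $M\to\infty$ while $(\log M)/n$ and the approximation error tend to zero. An explicit weighted vote attains it. Empirical risk minimization does not: in the worst case it needs $2(2+\alpha)^{-1/(1+\alpha)}$ times as many observations. This factor exceeds 1 for every $\alpha>0$ and tends to 2 as $\alpha\to\infty$.

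We also obtain the exact minimax regret under an $L_2$ entropy bound on the regression function, which is attained by a plug-in rule with a random threshold, and the exact minimax regret when the regression function stays away from $d$ and $1-d$. Under a mild growth condition, the optimal constants can be reached without randomization and without knowing the margin exponent or the margin constant.

*Running title:* Exact minimax risks with reject option

*MSC2020 Subject classification:* Primary 62C20; secondary 62G05, 62H30.

*Keywords and phrases:* aggregation, empirical risk minimization, exact constants, margin condition, plug-in rules, reject option.

## 1 Introduction

A classifier predicts a label $Y\in\{0,1\}$ from an observation $X\in\mathbb R^k$. It is built from $n$ independent copies $(X_l,Y_l)$ of the pair $(X,Y)$. In the framework of Chow (1970) it may also answer $R$, which means that no decision is taken, at a cost $0<d\le 1/2$. The loss of the decision $z\in\{0,1,R\}$ is therefore

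$$\ell(z,y)=d+(y-d)\mathbb 1_{\{z=0\}}+(1-d-y)\mathbb 1_{\{z=1\}}.\tag{1}$$

The risk of $f$ is $L(f)=\mathbb E\ell(f(X),Y)$, and its regret is $\Delta(f)=L(f)-\inf_g L(g)$. Write

$$\eta(x)=\mathbb P\{Y=1\mid X=x\},\qquad e_0=\eta-d,\qquad e_1=1-d-\eta .$$

By (1), the Bayes rule $f^*$ answers $i\in\{0,1\}$ if $e_i<0$, and rejects otherwise. We say that a decision $z$ *errs at threshold $i$* if $\mathbb 1_{\{z=i\}}\ne \mathbb 1_{\{e_i<0\}}$. Then

$$\Delta(f)=\sum_{i=0,1}\mathbb E\,|e_i(X)|\,\mathbb 1\{f(X)\text{ errs at threshold }i\}.\tag{2}$$

This is Lemma 1 of Herbei and Wegkamp (2006); we use the numbering of their version of June 2005. They showed that the difficulty of the problem is governed by

$$P_d(t)=\mathbb P\{|e_0(X)|\le t\}+\mathbb P\{|e_1(X)|\le t\}.$$

Their Theorem 2 bounds the regret of a plug-in rule in terms of $P_d$ and the error of the estimate of $\eta$. Their Theorem 5 concerns a class $\mathcal F=\{f_1,\dots,f_M\}$ of classifiers, under a margin condition modelled on that of Tsybakov (2004). We use this condition in the form

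$$P_d(t)\le At^\alpha\qquad\text{for }0<t\le t_0,\tag{3}$$

where $A,\alpha>0$, and where $t_0=\min(d,1-2d)/2$ if $d<1/2$ and $t_0=1/4$ if $d=1/2$. If $At_0^\alpha\ge2$, the restriction $t\le t_0$ is immaterial. With

$$\varepsilon=\frac{\log M}{n},\qquad \bar\Delta=\min_{f\in\mathcal F}\Delta(f),\qquad \beta=\frac{\alpha}{1+\alpha},$$

their oracle inequality for the empirical risk minimizer reads

$$\mathbb E\Delta(\hat f)\le(1+\rho)\bar\Delta+C(\varepsilon/\rho)^{(1+\alpha)/(2+\alpha)}.\tag{4}$$

For $d=1/2$, Lecué (2007, Theorems 3 and 4) obtained the leading constant one with a remainder of order $(\bar\Delta^\beta\varepsilon)^{1/2}+\varepsilon^{(1+\alpha)/(2+\alpha)}$, together with a lower bound of the same order. The constants in his two bounds do not match; the upper one is at least 192. For VC classes, Massart and Nédélec (2006) found the order up to a logarithm, which Hanneke, Wang and Xu (2026) removed. Bousquet and Zhivotovskiy (2021) obtained fast rates without a margin condition by comparing a rule that may reject with classifiers that may not. Exact constants are known in some problems with no margin condition; see Cesa-Bianchi et al. (1997) for sequential prediction and Kontorovich and Pinelis (2019) for lower bounds on a shattered set. These results do not determine the minimax remainder under (3), nor whether empirical risk minimization attains it.

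We answer both questions. Put

$$\sigma^2=d(1-d),\qquad \nu=\begin{cases}1&\text{if }d<1/2\\2&\text{if }d=1/2,\end{cases}\qquad v=\nu\sigma^2 .$$

For $a\ge0$, let $r(\varepsilon,a)$ be the positive solution of

$$r^2=\frac{v\varepsilon}{2}\,A^{1-\beta}\left(\frac{2(a+r)}{\beta}\right)^{\beta}.\tag{5}$$

It is unique because $r^2/(a+r)^\beta$ increases from $0$ to $\infty$. Our main result, Theorem 8, states that the minimax value of $\mathbb E\Delta(\hat f)-\bar\Delta$ under (3) and $\bar\Delta\le a$ is $(1+o(1))\,r(\varepsilon,a)$. When $\mathcal F$ contains the Bayes rule, the formula gives

$$r(\varepsilon,0)=\left(\frac A2\right)^{\frac1{2+\alpha}}\left(1+\frac1\alpha\right)^{\frac{\alpha}{2+\alpha}}\left(\frac{v\log M}{n}\right)^{\frac{1+\alpha}{2+\alpha}}.\tag{6}$$

For $\alpha=1$ and $d<1/2$ this is $A^{1/3}\{d(1-d)(\log M)/n\}^{2/3}$.

Sections 2 and 3 prove finite-sample bounds, valid for every distribution, for a plug-in rule and for a weighted vote. Section 4 shows that no rule improves on either bound asymptotically. Section 5 computes the worst-case regret of empirical risk minimization, and Section 6 treats adaptation.

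All results concern the expected regret and the least favorable class of a given size, which may depend on $n$. Rules may be randomized, in which case $\mathbb E$ includes the randomization. In limits, $n\to\infty$ with $d$, $A$ and $\alpha$ fixed, and $x\sim y$ means $x/y\to1$.

## 2 Plug-in rules

Fix $0<t\le t_0$. Given an estimate $\hat\eta$, we draw $Z$ uniformly from $[-t/2,t/2]$ and use

$$\hat f(x)=\begin{cases}0&\text{if }\hat\eta(x)+Z<d\\1&\text{if }\hat\eta(x)+Z>1-d\\R&\text{otherwise.}\end{cases}\tag{7}$$

The quality of $\hat\eta$ will be measured only on the window

$$\mathcal W=[d-t,d+t]\cup[1-d-t,1-d+t],$$

by means of

$$B_t(\eta,p)=\int_\eta^p(u-\eta)\mathbb 1_{\mathcal W}(u)\,du\ \le\ \tfrac12(p-\eta)^2 .$$

We begin with a comparison inequality.

**Lemma 1.** *For any estimate $\hat\eta$, the rule (7) satisfies*

$$\mathbb E\Delta(\hat f)\le\frac\nu t\,\mathbb EB_t(\eta(X),\hat\eta(X))+\frac1{2t}\int_{t/2}^t(2u-t)P_d(u)\,du .$$

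*Proof.* Fix the data and $X$, and consider the threshold $d$. Write $x=|\eta-d|$ and $s=\hat\eta-d$. Let $q$ be the probability of erring at this threshold, and let $B$ be the integral defining $B_t(\eta,\hat\eta)$ with $[d-t,d+t]$ in place of $\mathcal W$. We claim that

$$txq\le B+\tfrac12x(t-x)_+.\tag{8}$$

By symmetry we may assume that $\eta\ge d$. If $s\ge t/2$, then $q=0$. As $s$ decreases from $-t/2$, the probability $q$ remains 1 and $B$ does not decrease. It therefore suffices to treat $|s|\le t/2$, where $txq=xt/2-xs$. If $x\le t$, then

$$B=\tfrac12(x-s)^2\ge\tfrac12x^2-xs.$$

If $x>t$, then

$$B=x(t-s)-\tfrac12(t^2-s^2)\ge\tfrac12xt-xs.$$

In both cases (8) follows.

The threshold $1-d$ is handled in the same way, and the two integrals $B$ add up to $\nu B_t$. Finally,

$$x(t-x)_+\le\int_{t/2}^t(2u-t)\mathbb 1_{\{x\le u\}}\,du,$$

since equality holds for $x\ge t/2$ and the integral equals $t^2/4$ otherwise. Summing over the thresholds and using (2) completes the proof. □

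To combine several candidates for $\eta$, we use the loss

$$\lambda(p,0)=\int_0^pu\,\mathbb 1_{\mathcal W}(u)\,du,\qquad \lambda(p,1)=\int_p^1(1-u)\mathbb 1_{\mathcal W}(u)\,du .$$

This is a scoring rule of the form studied by Schervish (1989), and

$$\mathbb E\{\lambda(p,Y)-\lambda(\eta(X),Y)\mid X\}=B_t(\eta(X),p).\tag{9}$$

The next lemma is an instance of the mixability criterion of Vovk (1990) and Haussler, Kivinen and Warmuth (1998). Set $\sigma_t^2=\sigma^2+t$, so that $u(1-u)\le\sigma_t^2$ on $\mathcal W$.

**Lemma 2.** *For any $p_1,\dots,p_M\in[0,1]$ and probability weights $\omega_j$, there is a $p\in[0,1]$ such that*

$$\lambda(p,y)\le-\sigma_t^2\log\sum_j\omega_je^{-\lambda(p_j,y)/\sigma_t^2}\qquad\text{for }y=0,1.$$

*Proof.* Let $x_y(p)=\exp(-\lambda(p,y)/\sigma_t^2)$. Both functions are locally constant off $\mathcal W$. On $\mathcal W$, the function $x_0$ decreases and $dx_1/dx_0=-g(p)$, where $g(p)=(1-p)x_1(p)/\{px_0(p)\}$. For almost every $p\in(0,1)$,

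$$(\log g)'(p)=-\frac1{p(1-p)}+\frac{\mathbb 1_{\mathcal W}(p)}{\sigma_t^2}\le0 .$$

Hence $x_1$ is a concave function of $x_0$. Take the smallest $p$ with $x_0(p)=\sum_j\omega_jx_0(p_j)$. Jensen's inequality gives $x_1(p)\ge\sum_j\omega_jx_1(p_j)$. □

Let $\eta_1,\dots,\eta_M:\mathbb R^k\to[0,1]$ be given. Draw $m$ uniformly from $\{0,\dots,n-1\}$, and let $\hat\eta(x)$ be the number supplied by Lemma 2 for

$$p_j=\eta_j(x),\qquad\omega_j\propto\exp\Big(-\sigma_t^{-2}\sum_{l\le m}\lambda(\eta_j(X_l),Y_l)\Big).$$

Averaging over the sample size in this way is a standard device; see Yang and Barron (1999) and Audibert (2009).

**Theorem 3.** *For every distribution of $(X,Y)$, all $n,M\ge1$ and $0<t\le t_0$, the rule (7) based on this $\hat\eta$ satisfies*

$$\mathbb E\Delta(\hat f)\le\frac\nu t\left\{\min_j\mathbb EB_t(\eta(X),\eta_j(X))+\sigma_t^2\varepsilon\right\}+\frac1{2t}\int_{t/2}^t(2u-t)P_d(u)\,du .\tag{10}$$

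*Proof.* Apply Lemma 2 at $(X_{m+1},Y_{m+1})$ and sum over $m=0,\dots,n-1$. The right-hand sides telescope to

$$-\sigma_t^2\log\frac1M\sum_j\exp\Big(-\sigma_t^{-2}\sum_{l\le n}\lambda(\eta_j(X_l),Y_l)\Big)\le\min_j\sum_{l\le n}\lambda(\eta_j(X_l),Y_l)+\sigma_t^2\log M .$$

Take expectations, divide by $n$ and use (9). This bounds $\mathbb EB_t(\eta(X),\hat\eta(X))$ by the expression in braces in (10). Now apply Lemma 1. □

Observe that $\nu B_t\le4t$ always. If $|\hat\eta-\eta|\le t$, then $B_t\le t^2/2$, and $B_t=0$ unless $\eta$ is within $2t$ of a threshold. Lemma 1 therefore implies

$$\mathbb E\Delta(\hat f)\le4\,\mathbb P\{|\hat\eta(X)-\eta(X)|>t\}+tP_d(2t),$$

which has the form of Theorem 2 of Herbei and Wegkamp (2006). Using $B_t\le(\hat\eta-\eta)^2/2$ instead gives an $L_2$ comparison inequality with the exponent of Audibert and Tsybakov (2007, Lemma 5.2). Theorem 9 will show that the constants obtained in this way are the best possible.

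## 3 Weighted votes

This section treats a class $\mathcal F$ of $M\ge2$ classifiers with reject option. We first bound the variance of the loss of a random decision. Set $b=1/(1-2d)$ if $d<1/2$, and $b=0$ if $d=1/2$.

**Lemma 4.** *Let $\pi=(\pi_0,\pi_1,\pi_R)$ be a distribution on the decisions, and let $Y$ be Bernoulli with mean $\eta$. Then*

$$\mathbb E\operatorname{Var}_{z\sim\pi}\ell(z,Y)\le\sum_{i=0,1}(v+b|e_i|)\pi_i(1-\pi_i).$$

*Proof.* We have $(y-d)(1-d-y)=-\sigma^2$ for $y=0,1$. By (1), the left-hand side equals

$$\sum_{i=0,1}\{\sigma^2+(1-2d)e_i\}\pi_i(1-\pi_i)+2\sigma^2\pi_0\pi_1 .$$

Now $\pi_0\pi_1\le\pi_i(1-\pi_i)$ for both $i$, which settles the case $d=1/2$. If $d<1/2$, then $|e_0|+|e_1|\ge1-2d$ gives

$$(1-2d)\pi_0\pi_1\le\sum_i|e_i|\pi_i(1-\pi_i).$$

The claim follows because $(1-2d)+2\sigma^2/(1-2d)=(1-2\sigma^2)b\le b$. □

For $\tau>0$, put $\kappa=(e^\tau-1-\tau)/\tau$. Then $\kappa\sim\tau/2$ as $\tau\to0$, and

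$$e^{-\tau u}\le1-\tau u+\tau\kappa u^2\qquad\text{for }u\ge-1.\tag{11}$$

We call a pair $\tau,t>0$ *admissible* if $\kappa(b+v/t)\le1$. For such a pair, define $\rho\in(0,1]$ by

$$\frac1{1+\rho}=1-\frac\kappa2\Big(b+\frac vt\Big),\tag{12}$$

and let $\varphi(p)$ be the projection of $\frac12+(1+\rho)(p-\frac12)$ onto $[0,1]$.

Draw $m$ uniformly from $\{0,\dots,n-1\}$, and set

$$\omega_j\propto\exp\Big(-\tau\sum_{l\le m}\ell(f_j(X_l),Y_l)\Big),\qquad\pi_z(x)=\sum_j\omega_j\mathbb 1_{\{f_j(x)=z\}} .$$

The *weighted vote* answers $i\in\{0,1\}$ with probability $\varphi(\pi_i(x))$, and rejects otherwise. The two probabilities sum to at most 1, because $\varphi$ is nondecreasing and $\varphi(1-p)=1-\varphi(p)$.

Exponential weights go back to Vovk (1990) and Littlestone and Warmuth (1994), and their analysis through the variance to Cesa-Bianchi, Mansour and Stoltz (2007). Nonlinear transformations of the vote appear in Cesa-Bianchi et al. (1997) and, with abstention, in Freund, Mansour and Schapire (2004) and Neu and Zhivotovskiy (2020). It is the particular slope (12) that leads to the exact constant here.

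**Theorem 5.** *For every distribution of $(X,Y)$, every $n\ge1$ and every admissible pair, the weighted vote satisfies*

$$\mathbb E\Delta(\hat f)\le(1+\rho)\left\{\bar\Delta+\frac\varepsilon\tau+\frac{\kappa v}{4t}\int_0^tP_d(u)\,du\right\}.\tag{13}$$

*Proof.* Applying (11) to the centered loss, we find

$$\mathbb E_{z\sim\pi}\ell(z,y)-\kappa\operatorname{Var}_{z\sim\pi}\ell(z,y)\le-\frac1\tau\log\mathbb E_{z\sim\pi}e^{-\tau\ell(z,y)} .$$

At $(X_{m+1},Y_{m+1})$, the right-hand sides telescope as in the proof of Theorem 3. Their expected average over $m$ is at most $\min_jL(f_j)+\varepsilon/\tau$.

Let $q_i\in\{\pi_i,1-\pi_i\}$ be the total weight of the classifiers that err at threshold $i$ at the point $X$. Subtracting the Bayes risk, and using (2) and Lemma 4, we obtain

$$\sum_i\mathbb E\big\{|e_i|q_i-\kappa(v+b|e_i|)q_i(1-q_i)\big\}\le\bar\Delta+\frac\varepsilon\tau .\tag{14}$$

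The vote errs at threshold $i$ with probability $\varphi(q_i)$. For $q\in[0,1]$,

$$\varphi(q)\le(1+\rho)q-2\rho q(1-q).$$

Indeed, the right-hand side is nonnegative since $\rho\le1$, and it exceeds $\frac12+(1+\rho)(q-\frac12)$ by $2\rho(q-\frac12)^2$. By (12), $2\rho/(1+\rho)=\kappa(b+v/t)$. Hence, for $x\ge0$,

$$\frac{x\varphi(q)}{1+\rho}\le\big\{xq-\kappa(v+bx)q(1-q)\big\}+\kappa v\Big(1-\frac xt\Big)q(1-q).$$

The last term is at most $(\kappa v/4)(1-x/t)_+$. Take $x=|e_i|$ and $q=q_i$, and combine (2) and (14) with the identity

$$\sum_i\mathbb E\Big(1-\frac{|e_i|}t\Big)_+=\frac1t\int_0^tP_d(u)\,du .$$

This proves (13). □

**Corollary 6.** *Let $\varepsilon\to0$ and $a\to0$, and write $r=r(\varepsilon,a)$. Choose*

$$\tau\sim\frac{2\varepsilon}r,\qquad t^{1+\alpha}\sim\frac{2(a+r)}{A\beta}.\tag{15}$$

*Then the pair is eventually admissible, and $\mathbb E\Delta(\hat f)\le\bar\Delta+(1+o(1))r$, uniformly over all classes of size $M$ and all distributions satisfying (3) and $\bar\Delta\le a$.*

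*Proof.* By (5), $r\to0$. Also $r\ge r(\varepsilon,0)$, so $\varepsilon/r\to0$ by (6). Thus $\tau\to0$, $t\to0$ and $r^2\sim v\varepsilon At^\alpha/2$. It follows that

$$u_1:=\frac\varepsilon\tau+\frac{\kappa vAt^\alpha}{4(1+\alpha)}\qquad\text{and}\qquad u_2:=\frac\kappa2\Big(b+\frac vt\Big)$$

satisfy

$$u_1\sim\Big(1-\frac\beta2\Big)r,\qquad u_2\sim\frac{\beta r}{2(a+r)}.\tag{16}$$

Since $\beta<1$, eventually $u_2\le1/2$, which is admissibility. For $\bar\Delta\le a$, the relations (16) give

$$\frac{\bar\Delta+u_1}{1-u_2}-\bar\Delta\le r+\frac{u_1+(a+r)u_2-r}{1-u_2}=r+o(r).\tag{17}$$

Together with (3) and (13), this proves the claim. □

## 4 Minimax risks

We now prove the matching lower bounds. Their feature spaces are standard Borel spaces, which can be embedded measurably in $\mathbb R^k$. We shall use the following consequence of (5):

$$c\,r(\varepsilon,a)\le r(c\varepsilon,a)\le\sqrt c\;r(\varepsilon,a)\qquad\text{for }0<c\le1.\tag{18}$$

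Let $h(u)=-u\log u-(1-u)\log(1-u)$, and put

$$I(w)=h(d)-\tfrac12h(d-w)-\tfrac12h(d+w),\qquad0\le w\le d .$$

Then $I(w)\sim w^2/(2\sigma^2)$ as $w\to0$.

The idea is to arrange the candidates as a random code whose rate is slightly above capacity. The first part of the next proof is the usual strong converse argument of information theory, which originates with Wolfowitz (1957).

**Lemma 7.** *Let $J$ be uniform on $\{1,\dots,M\}$. Given $J$, take $n+1$ independent copies of a triple $(X,\eta,Y)$, where $Y$ is Bernoulli with mean $\eta$ given $(X,\eta,J)$. Assume the following.*

1. *$X$ is independent of $J$. It determines an event $\Omega$, a number $w\in[0,d]$ that vanishes off $\Omega$, and independent fair signs $S_1,\dots,S_M$ that are independent of $(\mathbb 1_\Omega,w)$.*
2. *$\mathbb E(\eta\mid X,J)$ equals $d+wS_J$ on $\Omega$, and does not depend on $J$ off $\Omega$.*
3. *$M\to\infty$, and $n\,\mathbb EI(w)\le(1-\gamma)\log M$ for a fixed $\gamma>0$.*

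*Then, uniformly over decisions $z$ based on $X_1,\dots,X_{n+1}$ and $Y_1,\dots,Y_n$, the regret at the last copy satisfies*

$$\mathbb E\Big[\mathbb 1_\Omega\sum_i|e_i|\mathbb 1\{z\text{ errs at threshold }i\}\Big]\ge\frac\nu2\,\mathbb E|\eta-d|\mathbb 1_\Omega-o(\mathbb Ew).$$

*Proof.* Let $Q$ be the law of the first $n$ pairs $(X_l,Y_l)$ when the labels on $\Omega$ are replaced by independent Bernoulli variables with mean $d$. Given $J=j$, the density of these pairs with respect to $Q$ is

$$T_j=\prod_{l\le n}(1+\xi_{lj}),\qquad\xi_{lj}=\frac{w_lS_{lj}(Y_l-d)}{\sigma^2}\in[-1,1].$$

The posterior probabilities of $J$ are $\omega_j=T_j/(M\bar T)$, where $\bar T=M^{-1}\sum_jT_j$.

Under $Q$, each $\xi=\xi_{lj}$ is symmetric. Therefore

$$\mathbb EI(w)=\mathbb E_Q(1+\xi)\log(1+\xi)\ge\tfrac12\mathbb E_Q\xi^2\ge\tfrac12\mathbb E_Q(1+\xi)\log^2(1+\xi).$$

Consequently $\log T_J$ has mean at most $(1-\gamma)\log M$ and variance at most $2\log M$. By Chebyshev's inequality, $T_J\le M^{1-\gamma/2}$ with probability tending to one. Since $\bar T$ is the density of the sample, $\mathbb P\{\bar T\le M^{-\gamma/4}\}\le M^{-\gamma/4}$. Hence

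$$\mathbb E\sum_j\omega_j^2=\mathbb E\omega_J\to0 .$$

At the last copy, on $\Omega$, the conditional mean of $e_0$ given the observations is $w\sum_j\omega_jS_j$. The variables $w$ and $S_j$ of this copy are independent of the weights, so

$$\mathbb E\Big|w\sum_j\omega_jS_j\Big|\le\mathbb Ew\,\Big(\mathbb E\sum_j\omega_j^2\Big)^{1/2}=o(\mathbb Ew).$$

Finally,

$$|e_i|\,\mathbb 1\{z\text{ errs at threshold }i\}=\tfrac12|e_i|+e_i\big(\mathbb 1_{\{z=i\}}-\tfrac12\big).$$

Use this identity for $i=0$ if $d<1/2$. If $d=1/2$, then $e_1=-e_0$, and we use it for both $i$. □

We are ready for the main result.

**Theorem 8.** *Let $M\to\infty$, $\varepsilon=(\log M)/n\to0$ and $a\to0$, with $a\ge0$. Then*

$$\sup_{|\mathcal F|\le M}\ \inf_{\hat f}\ \sup_P\ \Big\{\mathbb EL(\hat f)-\min_{f\in\mathcal F}L(f)\Big\}\sim r(\varepsilon,a),$$

*where $\hat f$ ranges over all rules and $P$ over all distributions satisfying (3) and $\bar\Delta\le a$. The weighted vote attains this value.*

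*Proof.* The upper bound is Corollary 6. For the lower bound, fix $\gamma\in(0,1)$ and set

$$r=r((1-\gamma)\varepsilon,a),\qquad D=a+r,\qquad\vartheta=\frac rD,\qquad t^{1+\alpha}=\frac{2D}{A\beta}.$$

Then $t\to0$ and $r^2=(1-\gamma)v\varepsilon At^\alpha/2$.

Let $X=(\mathbb 1_\Omega,S_1,\dots,S_M,K,V)$ have independent components. Here $\mathbb P(\Omega)=At^\alpha/\nu$, the $S_j$ are fair signs, $K$ is uniform on $\{1,\dots,n^3\}$, and $V$ is uniform on $[0,1)^2$. On $\Omega\cap\{S_j=1\}$, let $f_j=R$ if $d<1/2$ and $f_j=1$ if $d=1/2$. Elsewhere let $f_j=0$.

The distributions are indexed by $J\in\{1,\dots,M\}$ and by shifts $\zeta_1,\dots,\zeta_{n^3}\in[0,1)^2$. Write $(U,U')=V+\zeta_K$ modulo 1. Let $\chi=1$ if $U'\le(1+\vartheta)/2$, and $\chi=-1$ otherwise. Define

$$\eta(X)=\big(d+tU^{1/\alpha}\chi S_J\big)\mathbb 1_\Omega .$$

For every value of the index, $(U,U')$ is uniform. For large $n$ we therefore have $P_d(u)=A\min(u,t)^\alpha$ for $u\le t_0$, so (3) holds. Since $\mathbb EU^{1/\alpha}=\beta$,

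$$\frac\nu2\,\mathbb E|\eta-d|\mathbb 1_\Omega=D,\qquad\Delta(f_J)=(1-\vartheta)D=a .$$

Now draw $J$ and the shifts independently and uniformly. With probability at least $1-1/n$, the values $K_1,\dots,K_{n+1}$ in the sample and the test point are distinct. Condition on such values. The pairs $(U_l,U_l')$ are then independent, uniform, and independent of $J$ and of all the $X_l$. We are thus in the setting of Lemma 7 with $w=\vartheta\beta t\,\mathbb 1_\Omega$. Moreover $\nu\mathbb Ew/2=r$, and

$$\mathbb EI(w)\sim\frac{At^\alpha(\vartheta\beta t)^2}{2v}=\frac{2r^2}{vAt^\alpha}=(1-\gamma)\varepsilon .$$

By the lemma, applied with $\gamma/2$, the average regret of any rule is at least

$$(1-1/n)(D-o(r))=a+r-o(r).$$

Here we used $1/n=o(r)$. Since $\bar\Delta\le a$ for every value of the index, the minimax value is at least $(1-o(1))r$. Use (18) and let $\gamma\to0$. □

For $d=1/2$ and the margin condition (3), this closes the gap between the constants in the upper and lower bounds of Lecué (2007). It also shows that $d=1/2$ is not the limit of the cases $d<1/2$: the factor $v$ doubles when the two thresholds merge.

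**Remark.** We can now give the best form of (4). Let $\rho_*=\alpha/(2+\alpha)$ and fix $0<\rho\le\rho_*$. Choose $a$ so that $r=r(\varepsilon,a)$ satisfies $\beta r/\{2(a+r)\}=\rho/(1+\rho)$. This $a$ is a constant multiple of $r(\varepsilon,0)$. By (16), the parameters in (15) can be chosen to make the leading factor in (13) exactly $1+\rho$. The remainder is then asymptotic to

$$(1+\rho)\Big(1-\frac\beta2\Big)r=r-\rho a=\Big(\frac{\rho_*}{\rho}\Big)^{\rho_*}\Big(\frac{1+\rho}{1+\rho_*}\Big)^{1+\rho_*}r(\varepsilon,0),$$

with no restriction on $\bar\Delta$. By Theorem 8, no rule has an asymptotically smaller remainder. For $\rho\ge\rho_*$ the optimal remainder is $r(\varepsilon,0)$.

Next we turn to classes of regression functions, which may be infinite. Let $H:[0,\infty)\to[0,\infty]$ be any function, possibly depending on $n$. Let $\mu$ be a distribution of $X$, and let $\mathcal G$ be a class of regression functions. We say that $(\mu,\mathcal G)$ has *entropy at most $H$* if, whenever $H(s)<\infty$, the class is covered by at most $e^{H(s)}$ closed balls of radius $s$ in $L_2(\mu)$. The centers need not lie in $\mathcal G$. Put

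$$s_n^2=\inf_{s\ge0}\Big\{s^2+\frac{2\sigma^2H(s)}n\Big\},\qquad c_\alpha=\frac{\alpha+2^{-1-\alpha}}{2+\alpha}.$$

**Theorem 9.** *Assume that $s_n\to0$ and $ns_n^2\to\infty$. Then*

$$\sup_{(\mu,\mathcal G)}\ \inf_{\hat f}\ \sup_\eta\ \mathbb E\Delta(\hat f)\sim\frac{2+\alpha}{2(1+\alpha)}\,(Ac_\alpha)^{\frac1{2+\alpha}}\,(\nu s_n^2)^{\frac{1+\alpha}{2+\alpha}},\tag{19}$$

*where $(\mu,\mathcal G)$ has entropy at most $H$, and $\eta$ ranges over the members of $\mathcal G$ satisfying (3). The plug-in rule of Theorem 3 attains this value.*

*Proof.* Choose $s$ attaining the infimum up to a factor $1+o(1)$. Take for the $\eta_j$ the centers of the corresponding cover, truncated to $[0,1]$. As $t\to0$, (10) and (3) give

$$\mathbb E\Delta(\hat f)\le(1+o(1))\frac{\nu s_n^2}{2t}+\frac{Ac_\alpha t^{1+\alpha}}{2(1+\alpha)} .$$

The choice $Ac_\alpha t^{2+\alpha}=\nu s_n^2$ yields the upper bound.

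For the lower bound, fix an integer $N$. Put $c=1+1/N$ and $\Sigma=s_n^2/c^3$, and define $t$ and $M$ by

$$Ac_\alpha t^{2+\alpha}=\nu\Sigma,\qquad M=\Big\lceil\exp\frac{cn\Sigma}{2\sigma^2N}\Big\rceil .$$

Then $t\to0$ and $M\to\infty$.

Let $X$ consist of fair signs $S_1,\dots,S_M$, a uniform variable $V$ on $[0,1]$, and a block label, all independent. The label specifies which, if any, of the disjoint events $\Omega_1,\dots,\Omega_N$ occurs. Each of these has probability $At^\alpha/(\nu N)$, and we write $\Omega$ for their union. With $W=t\max(1/2,V^{1/\alpha})$, integration gives

$$\mathbb EW^2\mathbb 1_\Omega=\Sigma,\qquad\frac\nu2\,\mathbb EW\mathbb 1_\Omega=\frac{2+\alpha}{2(1+\alpha)}Ac_\alpha t^{1+\alpha}.\tag{20}$$

Let $\mathcal G$ consist of the functions

$$\eta=\sum_{g=1}^N(d+WS_{J_g})\mathbb 1_{\Omega_g},\qquad J_1,\dots,J_N\in\{1,\dots,M\}.$$

All of them satisfy (3) for large $n$.

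We check the entropy. If $s^2\ge\Sigma$, the ball centered at $d\mathbb 1_\Omega$ covers $\mathcal G$. Otherwise let $g_0=\lceil N(1-s^2/\Sigma)\rceil$. Use centers that agree with a member of $\mathcal G$ on the first $g_0$ blocks and equal $d\mathbb 1_\Omega$ elsewhere. The squared distance to such a center is $(1-g_0/N)\Sigma\le s^2$. For large $n$ we have $\log M\le c^2n\Sigma/(2\sigma^2N)$, so the logarithm of the number of centers is

$$g_0\log M\le\frac{c^2n(c\Sigma-s^2)}{2\sigma^2}\le\frac{n(s_n^2-s^2)}{2\sigma^2}\le H(s).$$

Draw the $J_g$ independently and uniformly. Conditionally on the other indices, Lemma 7 applies to block $g$ with $w=W\mathbb 1_{\Omega_g}$, because

$$n\,\mathbb EI(w)\sim\frac{n\Sigma}{2\sigma^2N}\sim\frac{\log M}c .$$

Summing over the blocks shows that the average regret of any rule is at least $1-o(1)$ times the second expression in (20). That expression is the right-hand side of (19) with $\Sigma$ in place of $s_n^2$. Let $N\to\infty$. □

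If $H(s)=Bs^{-p}$ with $B,p>0$, then $s_n^2=(1+2/p)(p\sigma^2B/n)^{2/(2+p)}$. For $d=1/2$, an upper bound of the resulting order is contained in Audibert and Tsybakov (2007, Theorem 4.2). Theorem 9 supplies the constant and shows that it cannot be lowered.

Herbei and Wegkamp (2006) also consider the case in which $\eta$ stays away from both thresholds. The quadratic approximation of $I$ is then no longer exact. Our upper bound for this case comes from the minimax theorem and is not explicit. It charges prediction errors to gains in information, in the manner of Haussler, Kearns and Schapire (1994).

**Theorem 10.** *Fix $0<\delta\le d$, with $\delta\le1/2-d$ if $d<1/2$. Let $P$ range over the distributions with $\bar\Delta=0$ and $\min(|e_0|,|e_1|)\ge\delta$ almost surely. For all $n$ and $M$,*

$$\sup_{|\mathcal F|\le M}\ \inf_{\hat f}\ \sup_P\ \mathbb E\Delta(\hat f)\le\frac{\nu\delta}{2I(\delta)}\,\frac{\log M}n .$$

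*The ratio of the two sides tends to 1 if $M\to\infty$ and $\varepsilon\to0$.*

*Proof.* Put $C=\nu\delta/\{2I(\delta)\}$, $\ell^*(u)=\min(u,d,1-u)$ and $G=Ch-\ell^*$. The function $G$ is concave on each of $[0,d]$, $[d,1-d]$ and $[1-d,1]$. By the choice of $C$, we have $2G(d)=G(d-\delta)+G(d+\delta)$, and likewise at $1-d$.

Let $\tilde G$ be obtained from $G$ by linear interpolation across $[d-\delta,d+\delta]$ and $[1-d-\delta,1-d+\delta]$. On each of the three pieces this replaces arcs of a concave function by their chords. Hence $\tilde G\le G$, and $\tilde G$ is concave on each piece. Being affine near $d$ and $1-d$, it is concave on $[0,1]$.

Consider rules that see a point $x$ only through $F(x)=(f_1(x),\dots,f_M(x))$. There are finitely many such deterministic rules. By the minimax theorem, it suffices to bound the Bayes regret under each finitely supported prior on $P$. Let $J=J(P)$ satisfy $\Delta(f_J)=0$. For $0\le m<n$, put

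$$O_m=(F(X_1),\dots,F(X_{m+1}),Y_1,\dots,Y_m),$$

$$p=\mathbb E(Y_{m+1}\mid O_m),\qquad p'=\mathbb E(Y_{m+1}\mid O_m,J).$$

The value $f_J(X_{m+1})$ determines which of $[0,d-\delta]$, $[d+\delta,1-d-\delta]$ and $[1-d+\delta,1]$ contains $\eta(X_{m+1})$. The same interval contains $p'$. Therefore $\tilde G(p')=G(p')$, and the average risk of $f_J$ is $\mathbb E\ell^*(p')$. By Jensen's inequality,

$$\mathbb EG(p)\ge\mathbb E\tilde G(p)\ge\mathbb EG(p').$$

The best decision based on $O_m$ thus has average regret

$$\mathbb E\ell^*(p)-\mathbb E\ell^*(p')\le C\,\mathbb E\{h(p)-h(p')\}.$$

The last expectation is the conditional mutual information of $J$ and $Y_{m+1}$ given $O_m$. By the chain rule, its sum over $m$ is at most $\log M$. Some $m$ therefore gives average regret at most $C\varepsilon$.

For the lower bound, take the classifiers from the proof of Theorem 8, now with $\mathbb P(\Omega)=(1-\gamma)\varepsilon/I(\delta)$ and $\eta=(d+\delta S_J)\mathbb 1_\Omega$. Lemma 7 with $w=\delta\mathbb 1_\Omega$ gives average regret at least $(1-\gamma-o(1))C\varepsilon$. Let $\gamma\to0$. □

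## 5 Empirical risk minimization

In this section $\hat f$ minimizes $\hat L(f)=n^{-1}\sum_l\ell(f(X_l),Y_l)$ over $\mathcal F$, with ties broken in any measurable way. The customary analysis centers the loss at the Bayes rule. To obtain the exact constant, we center it at the average decision of $\hat f$ itself.

**Lemma 11.** *Under (3), for all $\tau>0$ and $0<t\le t_0$,*

$$\Big\{1-\kappa\Big(b+\frac vt\Big)\Big\}\,\mathbb E\Delta(\hat f)\le\bar\Delta+\frac\varepsilon\tau+\frac{\kappa vAt^\alpha}{2(1+\alpha)(2+\alpha)} .\tag{21}$$

*Proof.* Let $\pi_z(x)=\mathbb P\{\hat f(x)=z\}$, which is not random, and define

$$g_j(x,y)=\ell(f_j(x),y)-\sum_z\pi_z(x)\ell(z,y).$$

Write $P$ and $P_n$ for the population and sample means. By (11), the random variable $\exp(n\tau\{(P-P_n)g_j-\kappa Pg_j^2\})$ has mean at most 1. Jensen's inequality then gives

$$\mathbb E\max_j\{(P-P_n)g_j-\kappa Pg_j^2\}\le\varepsilon/\tau .$$

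Evaluate the expression in braces at the index $\hat\jmath$ of $\hat f$. First,

$$\mathbb E(P-P_n)g_{\hat\jmath}=\mathbb EL(\hat f)-\mathbb E\hat L(\hat f)\ge\mathbb E\Delta(\hat f)-\bar\Delta .$$

Second, $\mathbb EPg_{\hat\jmath}^2=\mathbb E\operatorname{Var}_{z\sim\pi(X)}\ell(z,Y)$. Let $q_i(x)$ be the probability that $\hat f(x)$ errs at threshold $i$. For $x\ge0$ and $q\in[0,1]$ we have $q(1-q)\le xq/t+\frac14(1-x/t)_+^2$. Together with Lemma 4 and (2), this yields

$$\mathbb EPg_{\hat\jmath}^2\le\Big(b+\frac vt\Big)\mathbb E\Delta(\hat f)+\frac v4\sum_i\mathbb E\Big(1-\frac{|e_i|}t\Big)_+^2 .$$

The last sum equals

$$\frac2t\int_0^t\Big(1-\frac ut\Big)P_d(u)\,du\le\frac{2At^\alpha}{(1+\alpha)(2+\alpha)} .$$

Combining these bounds proves (21). □

The lower bound uses Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1) in the following form. Let $T$ be a sum of independent centered variables, bounded in absolute value by a fixed constant, and let $s^2=\operatorname{Var}T$. If $u/s\to\infty$ and $u/s^2\to0$, then

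$$\mathbb P\{T<-u\}\ge\exp\{-(1+o(1))u^2/(2s^2)\},\tag{22}$$

uniformly in the laws of the summands.

**Theorem 12.** *Let $\Lambda=2(2+\alpha)^{-1/(1+\alpha)}$. Under the assumptions of Theorem 8, and with the same range of $P$, the empirical risk minimizer satisfies*

$$\sup_{|\mathcal F|\le M}\ \sup_P\ \Big\{\mathbb EL(\hat f)-\min_{f\in\mathcal F}L(f)\Big\}\sim r(\Lambda\varepsilon,a).$$

*Proof.* For fixed $\gamma\in[0,1)$, set

$$r=r((1-\gamma)\Lambda\varepsilon,a),\qquad D=a+r,\qquad t^{1+\alpha}=\frac{2(2+\alpha)D}{A\beta}.$$

Equation (5) becomes

$$r^2=\frac{(1-\gamma)v\varepsilon At^\alpha}{2+\alpha}.\tag{23}$$

For the upper bound take $\gamma=0$ and $\tau=2\varepsilon/r$. Let $u_1$ be the sum of the last two terms of (21), and let $u_2=\kappa(b+v/t)$. By (23), these satisfy (16). The bound now follows from (17).

For the lower bound take $\gamma>0$. Let $X=(\mathbb 1_\Omega,U,V_1,\dots,V_M)$ have independent components, where $\mathbb P(\Omega)=At^\alpha/\nu$ and the other components are uniform on $[0,1]$. Put

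$$\eta=(d+tU^{1/\alpha})\mathbb 1_\Omega,\qquad q=\tfrac12(1-U^{1/\alpha})\mathbb 1_\Omega .$$

Condition (3) holds for large $n$. For $j\ge2$, let $f_j=0$ if $V_j<q$. Let $f_1=0$ if $V_1<qa/D$. Elsewhere let each classifier agree with $f^*$. Integration gives

$$\nu\,\mathbb E(\eta-d)q=D,\qquad\nu\,\mathbb Eq(1-q)=\frac{At^\alpha}{2(2+\alpha)} .$$

Thus $\Delta(f_1)=a$ and $\Delta(f_j)=D$ for $j\ge2$. It suffices to show that $\mathbb P\{\hat f=f_1\}\to0$.

Let $T_j=n\{\hat L(f_j)-\hat L(f^*)\}$. For $j\ge2$,

$$T_j=\nu\sum_l(Y_l-d)\mathbb 1_{\{V_{lj}<q_l\}} .$$

Given all the $(q_l,Y_l)$, the variables $T_2,\dots,T_M$ are independent and identically distributed. Their conditional mean has expectation $nD$ and variance $O(nt^\alpha)$. By (23), $nt^\alpha=O((nr)^2/\log M)$, so this mean is $nD+o_P(nr)$. In the same way, $T_1=na+o_P(nr)$.

The conditional variance $s^2=\nu^2\sum_l(Y_l-d)^2q_l(1-q_l)$ is a sum of bounded, nonnegative, independent terms. Its expectation is of order $nt^\alpha$, which tends to infinity. Hence

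$$s^2=(1+o_P(1))\frac{nvAt^\alpha}{2(2+\alpha)}=(1+o_P(1))\frac{nr^2}{2(1-\gamma)\varepsilon}.$$

Take $u=(1-\gamma)^{-1/4}nr$. Then

$$\frac{u^2}{2s^2}=(1+o_P(1))\sqrt{1-\gamma}\,\log M,\qquad\frac u{s^2}=O_P(\varepsilon/r)=o_P(1).$$

By (22), each $T_j$ with $j\ge2$ falls more than $u$ below its conditional mean with conditional probability at least $M^{-\sqrt{1-\gamma}-o_P(1)}$. There are $M-1$ independent trials, so with probability tending to one at least one of them does. On that event,

$$\min_{j\ge2}T_j-T_1\le nr-u+o_P(nr),$$

and the right-hand side is negative with probability tending to one. It follows that $\mathbb E\Delta(\hat f)-\bar\Delta=(1-o(1))r$. Use (18) and let $\gamma\to0$. □

Since $2+\alpha<2^{1+\alpha}$, we have $\Lambda>1$ for every $\alpha>0$. By (18), $r(\Lambda\varepsilon,a)\ge\sqrt\Lambda\,r(\varepsilon,a)$. The empirical risk minimizer, which is the rule in (4) and in Theorem 3 of Lecué (2007), is therefore not asymptotically minimax for any $\alpha>0$. In the worst case it needs $\Lambda n$ observations to match what the weighted vote achieves with $n$. The factor does not depend on $d$, $A$ or $a$. It is about $1.15$ for $\alpha=1$, $1.26$ for $\alpha=2$ and $1.60$ for $\alpha=10$.

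## 6 Adaptation to the margin

The parameters in (15) depend on $A$, $\alpha$ and $a$, and the vote is randomized. Both features can be removed by minimizing the empirical risk on a vanishing fraction of the data. Choosing parameters and a voting threshold on held-out data is a familiar device; see Zou (2026) for a recent use of the latter. We show that it has no first-order cost here.

Let $N\ge\max(2,\log n)$ be an integer with $\log N=o(\log M)$. Reserve

$$n'=\big\lceil n\sqrt{\log N/\log M}\,\big\rceil$$

observations. Let $\Gamma$ be the set of integer powers of $1+1/N$ in $[1/n,1]$. For each admissible $(\tau,t)\in\Gamma^2$, form the weighted vote from the other $n-n'$ observations. Let $p_i(x)$ be its probability, given those observations, of answering $i$. For $u\in\{1/N,\dots,(N-1)/N\}$, define

$$f_{\tau,t,u}(x)=\begin{cases}0&\text{if }p_0(x)>u\\1&\text{if }p_1(x)>1-u\\R&\text{otherwise.}\end{cases}$$

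The first two cases are disjoint because $p_0+p_1\le1$. Let $\tilde f$ minimize the empirical risk among these classifiers on the reserved observations.

**Theorem 13.** *Let $\varepsilon\to0$. For all $A,\alpha>0$, and along any sequence of classes and distributions satisfying (3) and $\bar\Delta\to0$,*

$$\mathbb E\Delta(\tilde f)\le\frac N{N-1}\,\bar\Delta+(1+o(1))\,r(\varepsilon,\bar\Delta).$$

*Proof.* Write $r=r(\varepsilon,\bar\Delta)$. We have $n'=o(n)$, and the values in (15), with $a=\bar\Delta$, eventually lie in $[1/n,1]$. Some pair in $\Gamma^2$ therefore satisfies (15). By Corollary 6 and (18), its vote has expected regret at most $\bar\Delta+(1+o(1))r$.

Suppose that this vote errs at threshold $i$ at a point $x$ with probability $q$, given the data. Then $f_{\tau,t,u}(x)$ errs at that threshold for at most $Nq$ of the $N-1$ values of $u$. Averaging over $u$ in (2), we obtain

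$$\mathbb E\min_{\tau,t,u}\Delta(f_{\tau,t,u})\le a':=\frac N{N-1}\{\bar\Delta+(1+o(1))r\}.$$

Since $|\Gamma|\le3N^2$, there are at most $9N^5$ candidates, and $\varepsilon':=\log(9N^5)/n'=o(\varepsilon)$. Apply Lemma 11 conditionally on the first part of the sample, and take expectations in (21). The choice of parameters in the proof of Theorem 12 gives

$$\mathbb E\Delta(\tilde f)\le a'+(1+o(1))\,r(\Lambda\varepsilon',a').$$

It remains to see that the last term is $o(r)$. We have $a'=O(\bar\Delta+r)$. By (5), for each fixed $c\in(0,1)$ the ratio $(cr)^2/(a'+cr)^\beta$ is therefore at least a positive constant times $\varepsilon$. Since $\varepsilon'=o(\varepsilon)$, it follows that $r(\Lambda\varepsilon',a')\le cr$ eventually. □

If $\log n=o(\log M)$, we may take $N=n$. Then $\bar\Delta/(N-1)=o(r)$, and a single nonrandomized rule attains the value in Theorem 8 for all $A$, $\alpha$ and $a$ at once. If only $\log\log n=o(\log M)$, the choice $N=\lceil\log n\rceil$ does so whenever $a=O(r(\varepsilon,0))$.

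The same proof applies to the plug-in rule of Theorem 9, with $t\in\Gamma\cap(0,t_0]$ and with $ns_n^2$ in place of $\log M$ in the definition of $n'$. It gives a nonrandomized rule that attains (19) without using $A$ or $\alpha$, provided that $\log\log n=o(ns_n^2)$.
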